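# THE POISSON TO GUE CROSSOVER: A REAL-VARIABLE PROOF OF THE KUNZ–SHAPIRO FORMULA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the Kunz–Shapiro formula for the form factor of the unitary Rosenzweig–Porter ensemble, at every nonzero rescaled time and for every bounded density of the diagonal elements. The formula comes from one application of Parseval's identity, without group, contour or Grassmann integrals. The two-point correlation function follows in the sense of distributions.

## 1. INTRODUCTION

Independent energy levels begin to repel when they are coupled by matrix elements comparable to their spacing. The standard model of this effect, due to Rosenzweig and Porter [1], is the $N\times N$ matrix

$$H=A+\frac{\lambda}{N}V,\qquad A=\operatorname{diag}(a_1,\dots,a_N),\qquad \lambda>0. \tag{1.1}$$

The $a_j$ are independent with a common probability density $p$. The matrix $V$ is complex hermitian and independent of $A$, with weight $\exp(-\frac12\operatorname{tr}V^2)$. Our only assumption is that

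$$p\le M<\infty. \tag{1.2}$$

Leyvraz and Seligman [2] treated weak coupling by perturbation theory. Pandey [3] gave the two-point function at arbitrary coupling, and Guhr and Müller-Groeling [4] obtained integral representations of it by supersymmetry.

Kunz and Shapiro [5], hereafter KS, showed that the unfolded form factor is a universal function, which they expressed through the Bessel function $I_1$. Following Brézin and Hikami [6], they pass from an integral over the unitary group to two double contour integrals. They expand these on each pair of branches, take the limit under the integral sign, and evaluate two integrals with an essential singularity. One of the latter converges only conditionally, and the interchange of limits is left formal. KS state no hypothesis on $p$, but their Eq. (3.12), read uniformly in the energy, forces $p$ to be bounded and continuous.

Datta and Kunz [7] later recovered the two-point function by a longer calculation with Grassmann variables. The recent treatments known to us [8, 9] follow the route of KS.

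Here we stay in the time variable. In Section 2 the average over $V$ is expressed through a single exponential sum $f$, whose Laplace transform is a product of independent factors. In Section 3 Parseval's identity turns the Laplace transform of the covariance of $f$ into one absolutely convergent real integral. Its limit comes from $(1+z/N)^N\to e^z$, and the Bessel function is read off from the exponential series. This is the whole calculation. A short martingale estimate then justifies the limit at a fixed time, and gives the main result of KS, Eqs. (3.15)–(3.16) below. Under (1.2), $p$ need not be continuous or have any moments. Section 4 deduces the distributional limit of the correlation function.

Our starting identity (2.1), and the finite sums and products that come from it, are those of [5, 6]. It is proved in the appendix. Writing the two-level denominator as an exponential integral has a counterpart for Brownian motion on $U(N)$ in [10]. The martingale decomposition is the one familiar from the Efron–Stein inequality [11].

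## 2. AVERAGE OVER THE GAUSSIAN MATRIX AND DENSITY OF STATES

Let $\mathbf x=(x_1,\dots,x_N)$ be the eigenvalues of $H$, and put $\sigma=\lambda^2/N^2$ and $\Delta(a)=\prod_{j<k}(a_j-a_k)$. We write $\langle\cdot\rangle$ for the average over $V$ and $\mathbb E$ for the full average. The $a_j$ are almost surely distinct. If a finite sum $F(\mathbf x)=\sum_b e^{ib\cdot\mathbf x}$, with $b\in\mathbb R^N$, is symmetric in $\mathbf x$, then (see the appendix)

$$\langle F\rangle=\sum_b e^{ib\cdot a-\sigma|b|^2/2}\,\frac{\Delta(a+i\sigma b)}{\Delta(a)}. \tag{2.1}$$

We apply this to

$$X(t)=\sum_k e^{itx_k},\qquad X_2(t,t')=\sum_{k\ne l}e^{itx_k-it'x_l}.$$

Our $t'$ has the opposite sign to that of KS. Take $t,t'>0$, set $c=\sigma t$ and $c'=\sigma t'$, and define

$$f(\theta)=\sum_k e^{i\theta a_k}\prod_{j\ne k}\Big(1+\frac{ic}{a_k-a_j}\Big)\qquad(\theta\ge0), \tag{2.2}$$

with $f(\theta)=0$ for $\theta<0$. Let $g$ be the same function with $c'$ in place of $c$. Then (2.1) gives

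$$\langle X(t)\rangle=e^{-ct/2}f(t). \tag{2.3}$$

For the term $(k,l)$ of $X_2$, the Vandermonde ratio is the $k$-th product in $f$, times the conjugate of the $l$-th product in $g$, times a correction for the pair $(k,l)$ itself. With $d=a_k-a_l$, the correction is

$$\frac{d\,(d+ic+ic')}{(d+ic)(d+ic')}=1-\frac{c}{c-id}\,\frac{c'}{c'-id}=1-\int_0^\infty K(w)e^{iwd}\,dw,$$

where $K$ is the convolution of the densities $ce^{-cw}$ and $c'e^{-c'w}$ on $w\ge0$. It vanishes at $d=0$, so the terms $k=l$ may be added to the sum. The sum then factorises:

$$\langle X_2(t,t')\rangle=e^{-(ct+c't')/2}\Big[f(t)\overline{g(t')}-\int_0^\infty K(w)\,f(t+w)\overline{g(t'+w)}\,dw\Big]. \tag{2.4}$$

The coefficients in (2.2) are those of a partial fraction expansion. For $\operatorname{Re}z>0$,

$$1-c\int_0^\infty e^{-z\theta}f(\theta)\,d\theta=\prod_{j=1}^N\Big(1-\frac{c}{z-ia_j}\Big). \tag{2.5}$$

Let $f^{(j)}$ be the sum (2.2) formed without the level $a_j$, with the same $c$. Splitting off the $j$-th factor of (2.5) and inverting the Laplace transform, we find

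$$f(\theta)=f^{(j)}(\theta)+e^{i\theta a_j}\Big[1-c\int_0^\theta e^{-iwa_j}f^{(j)}(w)\,dw\Big]. \tag{2.6}$$

By induction on the number of levels,

$$|f(\theta)|\le N(1+c\theta)^N,\qquad \Big|f(\theta)-\sum_je^{i\theta a_j}\Big|\le N^2c\theta\,(1+c\theta)^N.$$

The first bound justifies our uses of Fubini's theorem at fixed $N$. The second is $O(1)$ when $\theta=t$ is fixed, so that

$$N^{-1}\mathbb EX(t)\to\hat p(t):=\int e^{itx}p(x)\,dx.$$

The density of states therefore converges weakly to $p$.

## 3. THE SPECTRAL FORM FACTOR

Fix real $T$ and $s\neq0$. The quantity to be computed is the limit of

$$C_N(s,T)=\frac1N\Big[\mathbb EX_2(t,t')-\mathbb EX(t)\,\overline{\mathbb EX(t')}\Big],\qquad t=Ns+\frac T2,\quad t'=Ns-\frac T2. \tag{3.1}$$

Exchanging $k$ and $l$ shows that $C_N$ is even in $s$, so we take $s>0$. Then $t,t'>0$ for large $N$, and $Nc$ and $Nc'$ both tend to $\kappa=\lambda^2s$. The letter $B$ will denote constants independent of $N$.

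We split the second moment into its connected and disconnected parts:

$$\frac1N\,\mathbb E\big[f(Nv)\overline{g(Nv-T)}\big]=R_N(v)+D_N(v),\qquad D_N(v)=\frac1N\,\mathbb Ef(Nv)\,\overline{\mathbb Eg(Nv-T)}.$$

With $K_N(v)=NK(Nv-t)$, Eqs. (2.3) and (2.4) become

$$e^{(ct+c't')/2}\,C_N=R_N(t/N)-\int_0^\infty K_N(v)\,[R_N(v)+D_N(v)]\,dv. \tag{3.2}$$

**The Laplace transform of $R_N$.** Up to Eq. (3.8), we use nothing about $c$ and $c'$ except that $Nc,Nc'\to\kappa$. Fix $\zeta>0$ and put

$$\eta=\frac{\zeta}{2N},\qquad \ell_j(x)=\frac1{\eta+i(x-a_j)},\qquad L(x)=\mathbb E\ell_1(x)=\int_0^\infty\hat p(\theta)e^{-(\eta+ix)\theta}\,d\theta.$$

The Poisson integral of a function in $L^1$ or $L^2$ converges to that function almost everywhere and in norm. By (1.2), $\hat p$ is square integrable, so $L$ converges a.e. and in $L^2$ to a function $L_0$. Also $\operatorname{Re}L=\eta\,\mathbb E|\ell_1|^2$ is the Poisson integral of $\pi p$. It lies between $0$ and $\pi M$, and tends to $\pi p$ a.e. and in $L^1$.

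By (2.5), the Fourier transform of $ce^{-\eta\theta}f(\theta)$ is $1-\prod_j(1-c\ell_j)$. Parseval's identity and the independence of the $a_j$ give

$$N^2cc'e^{\eta T}\int_0^\infty e^{-\zeta v}R_N(v)\,dv=\frac1{2\pi}\int e^{iTx}\,(q^N-q_0^N)\,dx, \tag{3.3}$$

where

$$q_0=(1-cL)(1-c'\bar L),\qquad q=\mathbb E\big[(1-c\ell_1)(1-c'\bar\ell_1)\big]=q_0+cc'\big(\eta^{-1}\operatorname{Re}L-|L|^2\big).$$

Put $\beta(x)=2\pi\kappa p(x)$. For almost every $x$,

$$N(q_0-1)\to-\beta,\qquad N(q-q_0)\to\beta\kappa/\zeta.$$

To dominate the integrand, note that $\mathbb E|1-c\ell_1|^2\le1+\pi Mc^2/\eta\le1+B/N$, and likewise for $c'$. By the Cauchy–Schwarz inequality, $|q|$, $|q_0|$ and $|1-cL|$ are all at most $1+B/N$. Since $0\le q-q_0\le cc'\eta^{-1}\operatorname{Re}L$, it follows that

$$|q^N-q_0^N|\le B\operatorname{Re}L,\qquad |1-(1-cL)^N|\le B|L|. \tag{3.4}$$

Dominated convergence remains valid for majorants that converge in $L^1$. Hence

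$$\int_0^\infty e^{-\zeta v}R_N(v)\,dv\to\frac1{2\pi\kappa^2}\int e^{iTx}e^{-\beta}\big(e^{\beta\kappa/\zeta}-1\big)\,dx. \tag{3.5}$$

Expanding in powers of $1/\zeta$, we recognise on the right the Laplace transform of the continuous function

$$R(v)=\int e^{iTx}p(x)\,e^{-\beta}J(\beta\kappa v)\,dx,\qquad J(y)=\sum_{n\ge0}\frac{y^n}{n!\,(n+1)!}=\frac{I_1(2\sqrt y)}{\sqrt y}. \tag{3.6}$$

When $T=0$ and $c'=c$ we have $R_N\ge0$. This case of (3.5) and the Cauchy–Schwarz inequality show that, in general, $\int_0^\infty e^{-\zeta v}|R_N|\,dv$ stays bounded for each $\zeta>0$. The Weierstrass theorem in the variable $e^{-v}$ now gives

$$\int_0^\infty\chi R_N\,dv\to\int_0^\infty\chi R\,dv\quad\text{for every continuous, exponentially decaying }\chi. \tag{3.7}$$

The disconnected part concentrates at $v=0$. Indeed, the Fourier transform of $ce^{-\eta\theta}\mathbb Ef(\theta)$ is $1-(1-cL)^N$, which tends to $1-e^{-\kappa L_0}$ in $L^2$ by (3.4). A convergent sequence in $L^2(0,\infty)$ has bounded norms, and its norms on $[\varepsilon N,\infty)$ tend to zero. The same applies to $g$, so for every $\varepsilon>0$

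$$\int_0^\infty e^{-\zeta v}|D_N|\,dv=O(1),\qquad\int_\varepsilon^\infty e^{-\zeta v}|D_N|\,dv\to0. \tag{3.8}$$

For $w\ge0$ we have $K(w)=cc'we^{-\tilde cw}$, with $\tilde c=\tilde c(w)$ between $c$ and $c'$. Therefore $K_N(v)\to\kappa^2(v-s)_+e^{-\kappa(v-s)}$, uniformly even after multiplication by $e^{\kappa v/2}$. By (3.7) and (3.8),

$$\int_0^\infty K_N\,[R_N+D_N]\,dv\to\kappa^2\int_s^\infty(v-s)e^{-\kappa(v-s)}R(v)\,dv. \tag{3.9}$$

**The value of $R_N$ at a point.** For the first term of (3.2), it is enough to show that $R_N$ varies little near $s$. Let $\mathbb E_j$ be the conditional expectation given $a_1,\dots,a_j$, and write $\|Z\|^2=\mathbb E|Z|^2$. The function $h_j=\mathbb E_jf^{(j)}$ depends only on $a_1,\dots,a_{j-1}$. By (2.6), the martingale differences of $f$ are

$$m_j(\theta):=(\mathbb E_j-\mathbb E_{j-1})f(\theta)=(1-\mathbb E_{j-1})\big[e^{i\theta a_j}U_j(\theta)\big],\qquad U_j(\theta)=1-c\int_0^\theta e^{-iwa_j}h_j(w)\,dw. \tag{3.10}$$

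An increment of $U_j$ is a Fourier transform evaluated at $a_j$. Plancherel's theorem in this variable, together with (1.2) and Jensen's inequality, gives

$$\|U_j(Nv_2)-U_j(Nv_1)\|^2\le2\pi M\,\mu[v_1,v_2],\qquad\mu[v_1,v_2]:=c^2\int_{Nv_1}^{Nv_2}\mathbb E|f^{(1)}(w)|^2\,dw. \tag{3.11}$$

Fix $0<\varepsilon<s/4$, and apply (3.7) and (3.8) with $N-1$ levels, $T=0$ and $c'=c$. Since $R$ is locally bounded, we get

$$\mu[0,s]\le B,\qquad\mu[s-2\varepsilon,s+\varepsilon]\le B\varepsilon+o(1),$$

with $B$ independent of $\varepsilon$. Put $\theta_0=N(s-2\varepsilon)$ and $W_j=U_j(\theta_0)$. By (3.11), uniformly in $j$ and in $|\theta-Ns|\le\varepsilon N$,

$$\|W_j\|\le B,\qquad\|U_j(\theta)-W_j\|\le B\sqrt\varepsilon+o(1).$$

In the same range,

$$\big\|\mathbb E_{j-1}[e^{i\theta a_j}W_j]\big\|=\Big\|\hat p(\theta)-c\int_0^{\theta_0}\hat p(\theta-w)h_j(w)\,dw\Big\|\le|\hat p(\theta)|+\Big(\mu[0,s]\int_{\varepsilon N}^\infty|\hat p|^2\Big)^{1/2}=o(1).$$

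Thus $\|m_j(\theta)-e^{i\theta a_j}W_j\|\le B\sqrt\varepsilon+o(1)$. The same holds for $g$, with variables $W_j'$. Martingale differences with different indices are orthogonal, so uniformly for $|v-s|\le\varepsilon/2$,

$$R_N(v)=\frac1N\sum_j\mathbb E\big[e^{iTa_j}W_j\overline{W_j'}\big]+O(\sqrt\varepsilon)+o(1). \tag{3.12}$$

The sum does not depend on $v$. Hence $R_N(t/N)=\int\chi R_N\,dv+O(\sqrt\varepsilon)+o(1)$ for any continuous probability density $\chi$ supported in $|v-s|\le\varepsilon/2$. Letting $N\to\infty$ by (3.7), and then $\varepsilon\to0$, we obtain

$$R_N(t/N)\to R(s). \tag{3.13}$$

**The result.** Insert (3.9) and (3.13) in (3.2), and put $w=\kappa v$ and $\alpha=\kappa s$. Since $(ct+c't')/2\to\alpha$, we find $C_N\to-\int e^{iTx}p\,S\,dx$, where

$$S=\int_\alpha^\infty(w-\alpha)\psi(w)\,dw-\psi(\alpha),\qquad\psi(w)=e^{-\beta-w}J(\beta w). \tag{3.14}$$

In the unfolded variables $u=s/p(x)$ and $\Lambda=\lambda p(x)$, we have $\alpha=\Lambda^2u^2$ and $\beta=2\pi\Lambda^2u$. The substitution $w=\alpha y^2$, with $\gamma=2\sqrt{\alpha\beta}$, brings (3.14) to the form given in Eqs. (3.23)–(3.25) of KS. We have proved the following.

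**Theorem (Kunz–Shapiro formula).** *Let $p$ be a bounded probability density and $\lambda>0$. For all real $T$ and $s\ne0$,*

$$\lim_{N\to\infty}C_N(s,T)=-\int_{p>0}e^{iTx}\,p(x)\,S\Big(\frac{|s|}{p(x)},\,\lambda p(x)\Big)\,dx, \tag{3.15}$$

*where, with $\gamma=\sqrt{8\pi\Lambda^4u^3}$,*

$$S(u,\Lambda)=e^{-2\pi\Lambda^2u}\Big[-\frac2\gamma I_1(\gamma)\,e^{-\Lambda^2u^2}+\frac{u\gamma}{2\pi}\int_1^\infty(y^2-1)\,I_1(\gamma y)\,e^{-\Lambda^2u^2y^2}\,dy\Big]. \tag{3.16}$$

The value $s=0$ has to be excluded, because $C_N(0,0)=-1$ while $S\to0$ as $u\to0$.

## 4. TWO-POINT CORRELATION FUNCTION. THE POISSON AND GUE LIMITS

We now check that $S$ is the Fourier transform of the unfolded correlation function. Let $\rho_1$ be the mean density of levels, and $\rho_2$ that of ordered pairs of distinct levels. Put

$$\mathcal Y_N(x,y)=N^{-2}\big[\rho_1(x_+)\rho_1(x_-)-\rho_2(x_+,x_-)\big],\qquad x_\pm=x\pm\frac y{2N}.$$

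By definition,

$$C_N(s,T)=-\iint e^{i(Tx+sy)}\,\mathcal Y_N(x,y)\,dx\,dy. \tag{4.1}$$

To invert this in the limit, we need a bound uniform in $N$. For any $t>0$, Eq. (2.4) with $t'=t$ gives $\langle|X(t)|^2\rangle\le N+e^{-ct}|f(t)|^2$. By (2.3), (3.10) and (3.11),

$$\operatorname{Var}X(t)\le N+e^{-ct}\sum_j\|U_j(t)\|^2\le N\big(3+4\pi Me^{-ct}\mu[0,t/N]\big).$$

Now apply Parseval's identity with $\eta=c/2$. For this choice $|1-c\ell_j|=1$, and the estimates leading to (3.4) give

$$e^{-ct}\mu[0,t/N]\le\frac1{2\pi}\int\big(N^2c^2|L|^2+2Nc\operatorname{Re}L\big)\,dx\le\pi M(Nc)^2+Nc.$$

Here $Nc=\lambda^2t/N$, and negative $t$ is covered by conjugation. Since $X_2(t,t')=X(t)\overline{X(t')}-X(T)$, we conclude that

$$|C_N(s,T)|\le B(1+s^2+T^2), \tag{4.2}$$

with $B$ depending only on $\lambda$ and $M$.

The series (3.6) shows that $0\le\psi(w)\le\exp[-(\sqrt w-\sqrt\beta)^2]$ and $\int_0^\infty w\psi(w)\,dw=1$. Hence $|S|\le1$, and $S$ is integrable in $u$ for each $\Lambda>0$. We may thus define

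$$Y(r,\Lambda)=\frac1\pi\int_0^\infty\cos(ur)\,S(u,\Lambda)\,du.$$

By (4.2), the limit (3.15) also holds in the sense of tempered distributions. Inverting (4.1), we obtain for every Schwartz function $\varphi$

$$\iint\varphi\,\mathcal Y_N\,dx\,dy\to\int_{p>0}dx\;p(x)^2\int dy\;\varphi(x,y)\,Y\big(p(x)y,\lambda p(x)\big). \tag{4.3}$$

In this sense the unfolded connected two-point function tends to $Y(r,\Lambda)$, which depends on $p$ only through $\Lambda$, and $S$ is its form factor.

The two ends of the crossover can be read from (3.14), at fixed $u>0$. As $\Lambda\to0$, we have $\alpha\to0$ and $\psi(w)\to e^{-w}$, so $S\to0$. This is the Poisson value.

For large $\Lambda$, observe that $\beta\psi$ is the density on $(0,\infty)$ of a sum $Z$ of independent unit exponential variables, whose number is Poisson with mean $\beta$. Thus

$$S=\mathbb E\Big(\frac Z\beta-\frac u{2\pi}\Big)_+-\psi(\alpha),\qquad0\le\psi\le\frac1\beta.$$

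Since $Z/\beta$ has mean $1$ and variance $2/\beta$, we get $S\to(1-u/2\pi)_+$ as $\Lambda\to\infty$. This is the GUE form factor.

## Appendix

We prove (2.1) by the classical heat equation argument [12, 13].

First let $F$ be a symmetric polynomial in the eigenvalues, or equivalently a unitarily invariant polynomial in the matrix. The Laplacian $\mathcal D$ associated with the quadratic form $\operatorname{tr}H^2$ preserves this class. The eigenvalues of $A+\epsilon V$ are

$$a_k+\epsilon V_{kk}+\epsilon^2\sum_{j\ne k}\frac{|V_{jk}|^2}{a_k-a_j}+O(\epsilon^3).$$

Differentiating $F$ twice at $\epsilon=0$ and averaging over $V$, we get

$$\mathcal DF=\sum_k\partial_k^2F+2\sum_k\sum_{j\ne k}\frac{\partial_kF}{a_k-a_j}=\Delta^{-1}\nabla^2(\Delta F).$$

The last step uses $\nabla^2\Delta=0$, which holds because $\nabla^2\Delta$ is antisymmetric and of lower degree than $\Delta$. On polynomials a Gaussian average is given by the terminating exponential series of the Laplacian. Hence, with $\xi$ a standard Gaussian vector in $\mathbb R^N$,

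$$\langle F\rangle=e^{\sigma\mathcal D/2}F=\Delta^{-1}e^{\sigma\nabla^2/2}(\Delta F)=\Delta(a)^{-1}\,\mathbb E_\xi\,(\Delta F)(a+\sqrt\sigma\,\xi).$$

The Taylor polynomials of $F=\sum_be^{ib\cdot\mathbf x}$ are symmetric and are bounded by a fixed exponential of $|\mathbf x|$. By dominated convergence, the equality of the two outer members extends to this $F$. Finally, completing the square and using $\nabla^2\Delta=0$ again,

$$\mathbb E_\xi\big[e^{i\sqrt\sigma\,b\cdot\xi}\Delta(a+\sqrt\sigma\,\xi)\big]=e^{-\sigma|b|^2/2}\,\mathbb E_\xi\,\Delta(a+i\sigma b+\sqrt\sigma\,\xi)=e^{-\sigma|b|^2/2}\Delta(a+i\sigma b).$$

This gives (2.1).
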